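\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pc}{\mathrm{PC}}
\newcommand{\lb}{\mathrm{LB}}
\newcommand{\ub}{\mathrm{UB}}

\title{Bounding Causes of Effects with a Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A binary exposure $X$ acts on a binary outcome $Y$ through a chain of binary complete mediators. For a case with $X=Y=1$, the transition probabilities of the chain and any observations on the mediators confine the probability of causation to an interval. Dawid, Humphreys and Musio found the extreme values of both endpoints over all chains with a given distribution of $Y$ given $X$, and showed that two steps suffice to attain them. We give a short, self-contained proof of this theorem. Its two hardest parts are the two ends of one inequality, obtained by telescoping a product. The proof needs no distinction of cases by sign, and the extremal two-step chains all come from one formula.
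\end{abstract}

\section{Introduction}

An experiment can tell us how often a treatment is followed by success without telling us whether a particular success was due to it.

Suppose that a reminder letter raises the proportion of customers who pay on time from $0.4$ to $0.8$. Ben was sent a letter and paid on time. Would he have been late without it? The experiment places the probability of this between $0.5$ and $0.75$. This is a question about ``causes of effects'', and the quantity being bounded is the \emph{probability of causation} \citep{rg,tp}.

We might hope to do better by following the letter: it arrived, Ben opened it, he noted the date. \citet{dhm}, henceforth DHM, determined how much such evidence could possibly achieve. In Ben's case, favourable findings at every link of a binary chain can lift the lower bound to $0.6$ and the upper bound to $0.8$. One mediator is enough to reach either value, and no number of mediators will exceed it.

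DHM establish these two ceilings by separate arguments. We show that they have a common source. With favourable findings throughout, the probability of causation for Ben is at most $0.6+D$, where $D$ is a weighted sum of the probabilities that the individual links work in reverse. Every chain is compatible with $D=0$, and none allows $D$ to exceed $0.2$.

\subsection{Plan of paper}

Bounds with one unobserved mediator were obtained by \citet{dmm}. For arbitrary chains, DHM give a product formula (their Theorem~4) and use it to determine the extreme bounds (their Theorem~5).\footnote{All numbering of DHM's results, and all comparisons with their proofs, refer to the 2019 arXiv version.} We prove both in full. The product formula, which DHM designate their main result, already has a proof of a few lines, and we keep its idea. Our simplification concerns the extremal theorem, where most of the work lies.

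Section~\ref{sec:prelim} treats a single step. In \S\ref{sec:med} we derive the product formula and the key inequality. The extremal theorem and the chains attaining it are presented in \S\ref{sec:imp}, and its entries are read off in Appendix~\ref{sec:proof}. We compare the argument with earlier work in \S\ref{sec:comp} and conclude in \S\ref{sec:conc}.

\section{Preliminaries}\label{sec:prelim}

Write $X\leftarrow x$ for the intervention that sets $X$ to $x$. We describe the transition matrix from $X$ to $Y$ by its two \emph{error rates}:
\[
\alpha:=\Pr(Y=1\mid X\leftarrow0),\qquad
\beta:=\Pr(Y=0\mid X\leftarrow1),\qquad
P=\begin{pmatrix}1-\alpha&\alpha\\ \beta&1-\beta\end{pmatrix}.
\]
The parameters used by DHM are the average causal effect $\tau=1-\alpha-\beta$, and $\rho=\alpha-\beta$. We also put $\mu:=\min\{\alpha,\beta\}$.

\subsection{Potential outcomes and causes of effects}

Regard the potential outcomes as the values of a random map $F:\{0,1\}\to\{0,1\}$, independent of $X$, with $Y=F(X)$. This is the usual response-function description \citep{bp}. Once $P$ is known, the distribution of $F$ is fixed by the probability $d$ that $F$ is the \emph{reversal} $x\mapsto1-x$:
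\[
\begin{array}{c|cccc}
F&\text{identity}&\text{reversal}&\text{constant }1&\text{constant }0\\ \hline
\text{probability}&\tau+d&d&\alpha-d&\beta-d
\end{array}
\]
The possible values of $d$ are therefore exactly those with
\begin{equation}\label{eq:range}
\max\{0,-\tau\}\le d\le\min\{\alpha,\beta\}.
\end{equation}

Causation is the event $C:=\{F(0)\ne F(1)\}$ that $F$ is a bijection. The probability of causation, $\pc$, is the conditional probability of $C$ given the evidence on the case. Evidence is always assumed to have positive probability. When it consists of $X=x$, $Y=y$ we write $\pc_{xy}$. From the table,
\begin{equation}\label{eq:one}
\pc_{11}=\frac{\tau+d}{1-\beta}=1-\frac{\alpha-d}{1-\beta},\qquad
\pc_{10}=\frac d\beta,\qquad
\pc_{01}=\frac d\alpha.
\end{equation}

\section{Bounds from mediation}\label{sec:med}

As in DHM, an unconfounded complete mediation process is a sequence of binary variables
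\[
M_0=X,\qquad M_i=F_i(M_{i-1})\quad(1\le i\le n),\qquad M_n=Y,
\]
where $X$ and the random maps $F_1,\dots,F_n$ are mutually independent. Thus $F=F_n\circ\dots\circ F_1$. A subscript $i$ marks quantities belonging to $F_i$.

The matrices $P_1,\dots,P_n$ are known, and form a \emph{decomposition} of $P$ of length $n$. A \emph{model} for the decomposition is a choice of $d_1,\dots,d_n$, each in its own range \eqref{eq:range}. This choice does not affect the distribution of $(M_0,\dots,M_n)$. For given evidence, the bounds $\lb$ and $\ub$ are the least and greatest values of $\pc$ over all models.

At each step we have
\[
\Pr(M_i=1)=\alpha_i+\tau_i\Pr(M_{i-1}=1),\qquad
\Pr(M_i=0)=\beta_i+\tau_i\Pr(M_{i-1}=0).
\]
Composing these affine relations shows that effects multiply and error rates add, with weights:
\begin{equation}\label{eq:add}
\tau=\prod_i\tau_i,\qquad
\alpha=\sum_i w_i\alpha_i,\qquad
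\beta=\sum_i w_i\beta_i,\qquad\text{where } w_i:=\prod_{j>i}\tau_j.
\end{equation}

\subsection{Bounds for any pattern of observations}

Suppose we observe $M_{i_r}=m_r$ at positions $0=i_0<i_1<\dots<i_k=n$. Let $G_r$ be the composite of the $F_i$ with $i_{r-1}<i\le i_r$.

\begin{theorem}[DHM, Theorem 4]\label{thm:prod}
The probability of causation factorises over consecutive observed variables:
\[
\pc=\prod_{r=1}^k q_r,\qquad
q_r:=\Pr\bigl(G_r(0)\ne G_r(1)\bigm| G_r(m_{r-1})=m_r\bigr).
\]
Here $q_r$ is the one-step quantity $\pc_{m_{r-1}m_r}$ for the pair $(M_{i_{r-1}},M_{i_r})$.
\end{theorem}

\begin{proof}
The evidence says that $X=m_0$ and that $G_r(m_{r-1})=m_r$ for every $r$. The event $C$ says that every $G_r$ is a bijection, since a single constant factor makes the composite constant. As $X,G_1,\dots,G_k$ are independent, the numerator and denominator of $\pc$ both factorise. The last assertion holds because $G_r$ is independent of $M_{i_{r-1}}$.
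\end{proof}

DHM's explicit bounds follow, although we shall not need them. With products taken over block $r$, the probabilities that $G_r$ is the identity and the reversal have sum $\prod(\tau_i+2d_i)$ and difference $\prod\tau_i$. Hence
\[
q_r=\frac{\prod(\tau_i+2d_i)+(-1)^{m_{r-1}+m_r}\prod\tau_i}{2\Pr(G_r(m_{r-1})=m_r)}.
\]
Each $\tau_i+2d_i$ ranges over $[\,|\tau_i|,\,1-|\rho_i|\,]$. The left endpoints give $\lb$ and the right endpoints give $\ub$.

\subsection{Special case}

From now on $\tau>0$, and the case at hand has $X=Y=1$. Since $\prod\tau_i>0$, we may follow DHM in labelling the mediators so that every $\tau_i>0$. Every decomposition then has a \emph{monotone model}, in which all $d_i=0$. We measure the departure of a model from monotonicity by
\[
D:=\sum_i w_id_i .
\]
Since $d_i\le\alpha_i$ and $d_i\le\beta_i$, \eqref{eq:add} gives $0\le D\le\mu$.

\begin{lemma}\label{lem:key}
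If every mediator is observed at $1$, then in every model
\[
\frac{\tau}{1-\beta}\ \le\ \pc\ \le\ 1-\alpha+D.
\]
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:prod} and \eqref{eq:one}, $\pc=\prod q_i$, where
\[
q_i\ge\frac{\tau_i}{1-\beta_i}\ge\tau_i>0,\qquad 1-q_i\ge\alpha_i-d_i\ge0.
\]
Given $X=1$, the probability $\prod(1-\beta_i)$ that the whole chain equals $1$ is at most the probability $1-\beta$ that $Y=1$. This yields the first inequality. For the second, telescope the product and use \eqref{eq:add}:
\begin{equation}\label{eq:tel}
1-\prod_i q_i=\sum_i(1-q_i)\prod_{j>i}q_j\ \ge\ \sum_i(\alpha_i-d_i)\,w_i=\alpha-D.
\end{equation}
\end{proof}

\section{Implications}\label{sec:imp}

\subsection{Largest and smallest upper and lower bounds}

We now hold $P$ fixed and let the decomposition vary. There is \emph{no evidence} if no mediator is observed, \emph{positive evidence} if all are observed at $1$, and \emph{mixed evidence} if at least one is observed at $0$.

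\begin{theorem}[DHM, Theorem 5]\label{thm:main}
Suppose $\tau>0$ and $|\rho|<1-\tau$; equivalently, $\alpha,\beta>0$ and $\alpha+\beta<1$. For each kind of evidence, the extreme values of $\lb$ and $\ub$ over decompositions of $P$ of all lengths are those in Table~\ref{tab:main}. Each is attained by a decomposition of length at most $2$.
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ll|c|c|c}
\hline
&&No evidence&Positive evidence&Mixed evidence\\ \hline
Largest&$\ub$&$\frac{\tau+\mu}{1-\beta}=\frac{1+\tau-|\rho|}{1+\tau+\rho}$&$1-\alpha+\mu=\min\{1,1-\rho\}$&$1$\\
&$\lb$&$L$&$1-\alpha=\frac{1+\tau-\rho}{2}$ \ (*)&$0$\\ \hline
Smallest&$\ub$&$L$ \ (*)&$L$ \ (*)&$0$ \ (*)\\
&$\lb$&$L$&$L$&$0$\\ \hline
\end{tabular}
\caption{Extreme bounds, with $L:=\tau/(1-\beta)=2\tau/(1+\tau+\rho)$. For the entries marked (*), an attaining decomposition identifies $\pc$, that is, has $\lb=\ub$.}
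\label{tab:main}
\end{table}

\begin{proof}
The three columns are treated in turn in Appendix~\ref{sec:proof}.
\end{proof}

To build a two-step chain we need only decide how much of each error rate to assign to the second step. For $0\le s\le\alpha$ and $0\le t\le\beta$, define $Q(s,t)$ by
\begin{equation}\label{eq:Q}
(\alpha_1,\beta_1)=\frac{(\alpha-s,\ \beta-t)}{1-s-t},\qquad(\alpha_2,\beta_2)=(s,t).
\end{equation}
These rates are non-negative, with $\tau_2=1-s-t\ge\tau>0$ and $\tau_1=\tau/\tau_2>0$. So they define transition matrices, which decompose $P$ by \eqref{eq:add}. Besides the one-step chain, the proof uses
\[
Q(0,\beta),\qquad Q(\alpha,0),\qquad Q(\alpha-\mu,0),\qquad Q(\mu/2,\ \beta-\mu/2).
\]
For Ben, $\alpha=0.4$ and $\beta=0.2$. The lower bound $0.6$ comes from $Q(0.4,0)$ and the upper bound $0.8$ from $Q(0.2,0)$.

\section{Comparisons with other arguments}\label{sec:comp}

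The closest work is DHM's own proof, which is the only earlier proof of Theorem~\ref{thm:main} known to us. It first computes the bounds for a general chain. It then controls them through three inequalities,
\begin{gather*}
\prod_i(1-|\rho_i|)\le1-|\rho|,\qquad
\prod_i\frac{1+\tau_i-\rho_i}{2}\le\frac{1+\tau-\rho}{2},\\
\prod_i\min\{1,1-\rho_i\}\le\min\{1,1-\rho\},
\end{gather*}
each proved for two factors and then iterated. The second and third each need a further polynomial inequality to connect them to the one-step bounds, and the third is split into cases by the signs of $\rho_1$ and $\rho_2$.

None of these is used here. The first is avoided by applying the one-step analysis to the composite map $F$. The other two, which occupy four lemmas and four corollaries, are replaced together by the single line \eqref{eq:tel}. What makes this possible is that Lemma~\ref{lem:key} bounds $\pc$ within each model, before any optimisation. Applied to all models it controls $\ub$, and applied to the monotone model it controls $\lb$.

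Several ingredients are retained from DHM. Equation~\eqref{eq:add} is their (28)--(29) in different coordinates, and the first inequality of Lemma~\ref{lem:key} is their Lemma~1. The chains $Q(0,\beta)$, $Q(\alpha,0)$ and, for $\rho>0$, $Q(\alpha-\mu,0)$ are their (44), (46) and (45). Our fourth chain takes the place of their two constructions (47) and (48), one for each sign of $\rho$.

For a single step, the fact that monotonicity yields the lower bound is found in \citet{tp}. \citet[Corollary~1]{zs} give a version for binary causal graphs with all variables observed at $1$, as part of a theory of sharp bounds given complete records. \citet{dmd} obtain sharp bounds for general outcomes with a binary mediator. These bounds are for given transition probabilities, whereas Theorem~\ref{thm:main} optimises over all chains consistent with $P$.

\section{Conclusion}\label{sec:conc}

The proof gives two further pieces of information.
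\begin{enumerate}
\item With positive evidence, $\pc$ can exceed $\Pr(Y=0\mid X\leftarrow0)$ only to the extent that links work in reverse: the excess is at most $D$. This is sharp for every $D\in[0,\mu]$. Indeed, the model for $Q(s,0)$ used in Appendix~\ref{sec:pos} has $D=\alpha-s$ and $\pc=1-s$.
\item The middle column of Table~\ref{tab:main} is unchanged if we allow some mediators to go unobserved, the rest being observed at $1$. Lemma~\ref{lem:key} can then be applied to the chain of blocks $G_1,\dots,G_k$, which is monotone whenever the original chain is.
\end{enumerate}

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

In $Q(0,\beta)$ we have $\beta_1=\alpha_2=0$, and in $Q(\alpha,0)$ we have $\alpha_1=\beta_2=0$. By \eqref{eq:range}, each of these two decompositions has only the monotone model. Each therefore identifies $\pc$, whatever the evidence.

\subsection{No mediators observed}

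Applying \eqref{eq:range} and \eqref{eq:one} to the composite $F$ gives $\pc=(\tau+d)/(1-\beta)$ with $0\le d\le\mu$. So all bounds lie between $L$ and $(\tau+\mu)/(1-\beta)$.

In the monotone model $F$ is a composite of non-decreasing maps, so $d=0$. Hence $\lb=L$ for every decomposition, and $\ub=L$ for $Q(0,\beta)$. The one-step chain allows $d=\mu$, and so has $\ub=(\tau+\mu)/(1-\beta)$.

\subsection{All mediators observed at 1}\label{sec:pos}

Every model has $D\le\mu$, and the monotone model has $D=0$. Lemma~\ref{lem:key} therefore gives
\[
L\le\lb\le\ub\le1-\alpha+\mu,\qquad \lb\le1-\alpha.
\]
In $Q(0,\beta)$, $X=1$ forces $M_1=1$. Observing the mediator then changes nothing, and again $\lb=\ub=L$.

Now consider $Q(s,0)$ with $\alpha-\mu\le s\le\alpha$. Here $\alpha_1\le\beta_1$, so we may take $d_1=\alpha_1$ and $d_2=0$. By \eqref{eq:one}, $q_1=1$ and $q_2=1-s$, so $\pc=1-s$. The choice $s=\alpha-\mu$ attains $\ub=1-\alpha+\mu$. The choice $s=\alpha$ identifies $\pc$, and so attains $\lb=1-\alpha$.

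\subsection{Some mediator observed at 0}

In the monotone model, causation requires every $F_i$ to be the identity, in which case $X=1$ makes every mediator equal to $1$. An observed $0$ thus gives $\pc=0$ in this model. Hence $\lb=0$ for every decomposition.

In a two-step chain, the observations $M_1=0$, $Y=1$ have probability $\beta_1\alpha_2$ given $X=1$. This is positive for $Q(\alpha,0)$, which therefore attains $\ub=0$. Finally, $Q(\mu/2,\ \beta-\mu/2)$ has $0<\beta_1\le\alpha_1$ and $0<\alpha_2\le\beta_2$, by \eqref{eq:Q}. We may thus take $d_1=\beta_1$ and $d_2=\alpha_2$. Theorem~\ref{thm:prod} and \eqref{eq:one} then give $\pc=(d_1/\beta_1)(d_2/\alpha_2)=1$, so $\ub=1$. As $\pc$ is a probability, these values of $\ub$ are extreme. \qed

\end{document}
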